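# The Memory and Parallel Time of Monotone Schemes for Sound Reachability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid abstractions give sound lower and upper bounds on the avoid and reach-avoid value functions of a discrete-time control system. With cell radius $\varepsilon$ in dimension $n$, value iteration stores about $\varepsilon^{-n}$ numbers and may need as many sweeps. We ask whether a different computation can avoid these costs. We study monotone schemes, which sample the failure and reward functions at arbitrary points and combine the samples by nondecreasing operations, in an order that does not depend on the samples.

For finite control sets, the undiscounted upper bounds can always be computed in $O(\log^2(1/\varepsilon))$ parallel steps, or with that many registers. We prove, with no complexity assumption, that this fails for lower bounds. It fails even for the disturbance-free system $x^+=\lambda x+u$, with $\lambda>1$ arbitrarily close to one and a suitable set of $\mathrm{polylog}(1/\varepsilon)$ controls. Consider a min–max scheme that is sound on one given cell for all 1-Lipschitz failure functions, and that certifies the cell whenever the grid does. Up to polylogarithmic factors, it needs $\varepsilon^{-n}$ parallel steps for the avoid problem, and as many registers if its length is at most quasi-polynomial. This matches value iteration. For reach-avoid we prove the exponent $n/2$, and for arbitrary monotone operations we prove half of these exponents. Expansion is necessary: the polylogarithmic costs extend to lower bounds for contracting dynamics and, in the reach-avoid case, whenever trajectories separate at most polynomially.

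**Keywords:** Hamilton-Jacobi reachability analysis, formal verification, monotone complexity

## 1 Introduction

Before a control system is trusted with a safety-critical task, one wants a proof that it can avoid failure, and often also that it can reach a target. Hamilton-Jacobi (HJ) reachability expresses both properties through the sign of a value function [2]. Tabbara, Badr, and Sibai [1] enclose this function between two value functions on a grid. A positive lower bound certifies that every state in a cell can meet the specification. For a finite control set, a nonpositive upper bound certifies that none can.

The obstacle to using such bounds is their cost. The five-dimensional experiment in [1] ran out of memory, and its authors suggest GPU parallelization and local updates as next steps. There is a reason for optimism. The system is deterministic, so its value is that of a best path, and best paths in a graph can be found with very little memory or in very few parallel steps [9, 22]. The lower bound of [1] is instead the value of a two-player game, but the second player represents only discretization error. One might expect a finer grid, or exact propagation of linear dynamics, to remove that player.

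We show that the second player cannot be removed. A certificate covers every state in a cell, and under expanding dynamics the low-order digits of the initial state can act as an opponent. These digits are fixed in advance and known to the controller. Nevertheless, they are as strong as an adaptive opponent, because they can list an entire strategy repeatedly.

The paper makes three contributions.

- We prove unconditional worst-case bounds on the memory and parallel time of monotone schemes that certify what the grid certifies (Theorem 1). For min–max schemes and the avoid problem, the bounds are tight up to polylogarithmic factors.
- We show that these costs are polylogarithmic for upper bounds. The same holds for lower bounds under contraction or, for reach-avoid, under polynomial separation of trajectories (Theorem 2).
- For unrestricted algorithms, including adaptive refinement, we show that certification is P-complete already for $x^+=4x+u$ on the line (Theorem 3).

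## 2 Related Work

Our question lies between the numerical analysis of reachability and the complexity theory of monotone computation.

### 2.1 HJ reachability and symbolic control

Monotonicity is the standard route to convergence for HJ solvers [3]. Symbolic methods add soundness at a fixed resolution, together with robust completeness [4] or convergence of the computed values [5]. These works analyze particular constructions. We bound the cost of every monotone scheme with a given guarantee.

### 2.2 Limits on samples and abstraction size

Chow and Tsitsiklis [6] bound the number of oracle calls in continuous-state dynamic programming. Liu et al. [7] study the sample complexity of reachability, and Delimpaltadakis and Gleizer [8] bound the size of accurate abstractions. Such results do not constrain memory or parallel time, since samples can be read simultaneously, or discarded and read again.

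### 2.3 Space and parallel complexity

Papadimitriou and Tsitsiklis [9] show that finite Markov decision problems are P-complete, whereas deterministic ones are in NC. Blanc and Bournez [10] and Blanc [11] relate reachability in robust dynamical systems to polynomial space. Our results show that, for continuous states, determinism does not make sound inner approximation similarly cheap. The closest precedent for hardness that survives a gap between a game and its word-based relaxation is due to Sawa and Jančar [12]. They prove P-hardness of every relation between bisimilarity and trace inclusion on finite systems.

### 2.4 Monotone circuits

We use the communication method of Karchmer and Wigderson [13], its version for real gates [18], and the binary search over memory contents used by Huynh and Nordström [19]. The finite games in Section 7 follow Raz and McKenzie [14], and their communication bounds come from [15, 17]. Storing a computation in digits goes back to Moore [21]. Our contribution is a nearly size-preserving transfer of these finite bounds to every sound monotone certifier of a disturbance-free linear system.

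## 3 Preliminaries

Throughout, $\|\cdot\|$ is the infinity norm and $\mathcal X=[0,1]^n$. The dynamics are
$$x_{t+1}=f(x_t,u_t),\qquad u_t\in\mathcal U,$$
where $\mathcal U$ is finite and each $f(\cdot,u)$ is $L_f$-Lipschitz on $\mathbb R^n$.

The *data* are bounded 1-Lipschitz functions $l,r:\mathbb R^n\to\mathbb R$ that are nonpositive outside $\mathcal X$. The failure set $\{l\le0\}$ and the target set $\{r>0\}$ are disjoint. We write $V$ for either of the undiscounted values
$$V^{\rm av}(x_0)=\sup_{(u_t)}\inf_{t\ge0}l(x_t),\qquad
V^{\rm ra}(x_0)=\sup_{(u_t)}\sup_{t\ge0}\min\Big\{r(x_t),\min_{\tau\le t}l(x_\tau)\Big\}.$$

We recall the abstraction of [1]. Let $1/(2\varepsilon)$ be an integer, and divide $\mathcal X$ into $N=(2\varepsilon)^{-n}$ closed cubes. A cell $s$ has center $x_c(s)$ and point set $[[s]]$. Its successors $\Delta(s,u)$ are the cells meeting the ball of radius $L_f\varepsilon$ around $f(x_c(s),u)$. If this ball leaves $\mathcal X$, they also include an absorbing state $s_\bot$ with nonpositive values. Put $\underline l(s)=l(x_c(s))-\varepsilon$ and $\overline l(s)=l(x_c(s))+\varepsilon$, and define $\underline r,\overline r$ likewise.

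Undiscounted value iteration returns bounds $\underline V(s)\le V(x)\le\overline V(s)$ for $x\in[[s]]$ [1]. We use their standard descriptions.

- $\overline V(s)$ is the best value of a path of successors from $s$, evaluated with $\overline l,\overline r$.
- For $\underline V$, a controller chooses $u$ and an opponent chooses a successor. In the avoid case, $\underline V(s)>c$ exactly when the controller can keep $\underline l>c$ forever. In the reach-avoid case, it must keep $\underline l>c$ up to and including a cell with $\underline r>c$. If this is possible for $c\ge0$, it is possible within $N$ steps.

## 4 Monotone Schemes

**Definition 1.** A *monotone scheme* is a fixed list of instructions acting on real registers, which are initially zero. Each instruction overwrites one register in one of two ways.

1. It *loads* $\varphi(l(p))$ or $\varphi(r(p))$, for some $p\in\mathbb R^n$ and some nondecreasing $\varphi$.
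2. It applies a nondecreasing function $\mathbb R^2\to\mathbb R$ to two registers.

The last value written is the output. In a *min–max scheme*, each instruction of the second kind is a minimum, a maximum, or a multiplication of one register by a positive constant.

The *length* $T$ counts instructions, and the *width* $W$ counts registers. The *depth* $D$ is the length of the longest chain of dependent instructions, which is the running time with unlimited processors.

The list may depend arbitrarily on the dynamics, the grid, and the cell of interest, and preparing it costs nothing. It may not depend on $l$ and $r$. Min–max schemes include value iteration in any fixed update order, finer or multiple grids, multi-step transitions, and recomputation of discarded values. General monotone schemes also include interpolation with nonnegative weights.

**Definition 2.** A scheme is a *certifier* for a cell $s$ if, for all data:

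- **(C1)** a positive output implies that $V>0$ on $[[s]]$;
- **(C2)** $\underline V(s)>\varepsilon$ implies a positive output.

A certifier need not compute $\underline V$ or use the abstraction. Every scheme whose output lies between $\underline V(s)-\varepsilon$ and $\inf_{[[s]]}V$ qualifies.

**Theorem 1.** *Fix integers $n,k\ge1$ and let $\lambda=4^{1/k}$. There is a constant $C$ with the following property. For every sufficiently small $\varepsilon$, there are a set $\mathcal U\subset\mathbb R^n$ of at most $\log^C(1/\varepsilon)$ controls and a cell $s$ such that, for the system*
$$x_{t+1}=\lambda x_t+u_t \tag{1}$$
*with $L_f=\lambda$, every certifier for $s$ satisfies*
$$\min\{D,\;W\log_2T\}\ \ge\ \frac{\varepsilon^{-\kappa}}{\log^C(1/\varepsilon)},$$
*where $\kappa$ is given by the following table.*

| | avoid | reach-avoid |
|---|---|---|
| min–max schemes | $n$ | $n/2$ |
| all monotone schemes | $n/2$ | $n/4$ |

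The entry $n$ is optimal for both costs. Each level set in value iteration stabilizes within $N+1$ sweeps. This gives a min–max certifier for (1) of depth $O(N\log(2|\mathcal U|))$, width $O(N)$, and polynomial length. We do not know whether the other entries are optimal.

We say that trajectories *separate polynomially* if there are constants $C_0,p\ge0$ such that any two trajectories in $\mathbb R^n$ with the same controls satisfy
$$\|x_t-y_t\|\le C_0(1+t)^p\|x_0-y_0\|. \tag{2}$$
This holds in particular when $L_f\le1$.

**Theorem 2.** *Fix $n$. Each task below has a min–max scheme of depth $O(\log^2(1/\varepsilon))$ and length polynomial in $1/\varepsilon$. It also has one with $W$ and $\log T$ both $O(\log^2(1/\varepsilon))$.*

1. *Computing $\overline V(s)$, for any system and either specification.*
2. *Certifying $s$ for reach-avoid, if (2) holds.*
3. *Certifying $s$ for avoid, if $L_f<1$.*

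*The constants depend only on $n$ and, respectively, on $(C_0,p)$ in part 2 and on $L_f$ in part 3.*

*Proof.* See Appendix A. ∎

**Remark 1.** The signs of the discounted reach-avoid value $V_\gamma$ and of the fixed point $\underline V_\gamma$ in [1] do not depend on $\gamma$. Theorem 1 therefore applies, for every discount factor, to sound schemes that certify $s$ whenever $\underline V_\gamma(s)>0$. It does not apply if $\gamma<1$ is fixed and cells with values below a tolerance $\delta$ may be given up. In that case $O(\log(1/\delta))$ sweeps suffice.

The next three sections prove Theorem 1.

## 5 Opponents That Commit in Advance

A *game* has a finite set $P$ of positions, a start $p_0$, a set $G$ of goals, and a map $\pi:P\times\{0,1\}^2\to P$. In each round the opponent chooses a bit $d$, the controller then chooses a bit $a$, and $p$ becomes $\pi(p,d,a)$.

Let $F\subseteq P\setminus G$ be a set of forbidden positions. The controller wins the avoid objective by never visiting $F$. It wins the reach-avoid objective by visiting $G$ without first visiting $F$. If it has no winning strategy, the opponent has a positional winning strategy $\theta:P\to\{0,1\}$.

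A fixed sequence $d_1,d_2,\ldots$ *defeats* the controller if no sequence $a_1,a_2,\ldots$ wins against it. In general, this is much stronger than a winning strategy for the opponent. A small change of the game removes the difference.

**Lemma 1.** *For a game with $M\ge2$ positions and either objective, there is a game whose positions have the form $(p,\cdot)$ and are goals or forbidden exactly when $p$ is, such that for every $F$:*

1. *if the controller wins the original game, it wins the new game;*
2. *otherwise, some fixed sequence defeats it in the new game.*

*The moves of the new game do not depend on $F$. It has $O(M\log M)$ positions for avoid and $M^2$ positions for reach-avoid.*

*Proof.* For avoid, write positions as strings of $J=\lceil\log_2M\rceil$ bits. The new positions are $(p,j,\phi)$, with $0\le j\le J$ and $\phi\in\{0,1\}$. The start is $(p_0,0,1)$.

- If $j<J$, increase $j$, and set $\phi$ to zero if $d$ differs from bit $j+1$ of $p$.
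- If $j=J$, move to $(\pi(p,d,a),0,1)$ when $\phi=1$, and to $(p,0,1)$ otherwise.

Thus the opponent sends messages consisting of an address and a move. A message is obeyed only when its address is the current position. The obeyed messages form a finite or infinite play of the original game, so a winning controller stays safe.

If the opponent wins with $\theta$, concatenate the messages $p\,\theta(p)$ over all $p\in P$ and repeat this list forever. Whatever the controller does, infinitely many messages are obeyed and all of them follow $\theta$. The play therefore visits $F$.

For reach-avoid, the opponent must be prevented from stalling. Identify $P$ with $\mathbb Z/M\mathbb Z$ and use positions $(p,j)$, starting at $(p_0,0)$. In each round, replace $p$ by $\pi(p,d,a)$ if $j=p$, and increase $j$ modulo $M$. An original move occurs at least once every $M$ rounds, which proves the first claim. The periodic sequence $\theta(0),\ldots,\theta(M-1),\theta(0),\ldots$ proves the second. ∎

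## 6 Games in a Linear System

We now place all games of a given size in one linear system. The leading digits of the state hold the position, the remaining digits supply the opponent's bits, and the failure function enforces the rules.

We use the following result of Burckel, Gioan, and Thomé [20]. For a finite alphabet $\Sigma$, every map $\Sigma^b\to\Sigma^b$ is a composition of at most $4b-3$ *assignments*. An assignment replaces one fixed letter $w_i$ of the current word $w$ by a function $h(w)$.

**Lemma 2.** *Fix $n,k$. For every sufficiently small $\varepsilon$, there are a system (1) with $\log^{O(1)}(1/\varepsilon)$ controls, a cell $s$, and a number $M_\varepsilon\ge\varepsilon^{-n}/\log^{O(1)}(1/\varepsilon)$ with the following property. Every game with at most $M_\varepsilon$ positions has data $(l_F,r)$, indexed by its forbidden sets $F$, such that for either objective:*

1. *if the controller wins, then $\underline V(s)>\varepsilon$;*
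2. *if a fixed sequence defeats it, then $V(x)\le0$ for some $x\in[[s]]$;*
3. *if $l_F(x)>l_{F'}(x)$, then $x$ alone determines a position, and that position lies in $F'\setminus F$.*

*Proof.* We build a queue machine, realize it by linear dynamics, and then check the three claims.

*Step 1: A queue machine.* Let $\Sigma=\{0,1,2,3\}^n$, and let $b$ be a large integer chosen in Step 2. A configuration is a pair $(q,w)$ with $w\in\Sigma^b$ and
$$q=(\tau,d,a,i,g)\in\{0,\ldots,4b^2-1\}\times\{0,1\}^2\times\{1,\ldots,b\}\times\Sigma.$$
In each step, the machine receives a *signal* $\delta\in\{-2,\ldots,2\}^n$ and does the following.

- It removes the first letter $\sigma$ of $w$ and appends a letter $\sigma'$. Here $\sigma'=g$ if $\tau\ge b$ and $\tau\equiv i-1\pmod b$, and $\sigma'=\sigma$ otherwise.
- It increases $\tau$ modulo $4b^2$.
- If now $\tau=b$, it sets $d=1$ when the first entry of $\delta$ is 1, and $d=0$ otherwise. The controller chooses $a$.
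- If now $\tau$ is a nonzero multiple of $b$, the controller chooses $(i,g)$.

Other fields keep their values. There are $b^{O(1)}$ possible *transitions* $(q,\sigma,\delta,\sigma',q')$. The first $b$ steps of a period return $w$ unchanged. Each of the other $4b-1$ groups of $b$ steps replaces $w_i$ by $g$. Fix an initial configuration with $\tau=0$ and $w=0$. None of this depends on a game.

Given a game with at most $M_\varepsilon:=4^{nb}$ positions, identify them with words so that $p_0=0$. Extend each $\pi(\cdot,d,a)$ to $\Sigma^b$, and write it as exactly $4b-1$ assignments, padding with identities. We call a configuration *allowed* in the following cases:

- $\tau=0$ and $w\in P\setminus F$;
- $\tau=jb$ with $j\ge1$, and the $j$th assignment for $\pi(\cdot,d,a)$, applied to $w$, writes $g$ at index $i$;
- $\tau$ is not a multiple of $b$.

Goal configurations have $\tau=0$ and $w\in G$. The controller can always choose the required $(i,g)$. A run through allowed configurations executes one round of the game per period.

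*Step 2: The dynamics.* Use coordinates $z$ with $x=x_*+400k\varepsilon z$. We also measure $l$ and $r$ in units of $400k\varepsilon$. The cell radius becomes $\varepsilon'=1/(400k)$, and the form of (1) is unchanged.

Create a *site* for every $q$ and $k-1$ private *relay sites* for every transition. Give the sites distinct positive integer labels $c_\omega\le b^{O(1)}$ such that any four labels satisfy
$$|c_1-c_2+\lambda(c_3-c_4)|\ge1\quad\text{whenever }c_3\ne c_4. \tag{3}$$

Such labels can be chosen greedily. Suppose that a new label occurs in an instance of (3) with total coefficient zero. Then it occurs exactly as $c_1=c_2$, and the inequality holds. In every other instance its coefficient has magnitude at least $\min\{1,\lambda-1\}$, so the instance excludes only $O(1)$ integers. The number of instances is at most cubic in the number of sites.

Let $\mathbf e=(1,0,\ldots,0)$. The center of site $\omega$ is $C_\omega=200\cdot4^b c_\omega\mathbf e$. The *code point* of $(q,w)$ is
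$$C_q+8\,\mathrm{val}(w),\qquad \mathrm{val}(w)=\sum_{j=1}^b4^{b-j}w_j\in\{0,\ldots,4^b-1\}^n.$$
Distinct code points are at distance at least 8.

A transition defines a chain $q=\omega_0,\omega_1,\ldots,\omega_k=q'$ through its relay sites. For hop $j$ of this chain, include the control $C_{\omega_j}-\lambda C_{\omega_{j-1}}$, with $8(\sigma'-4^b\sigma)-\delta$ added when $j=k$. Since $\lambda^k=4$, the whole chain maps $C_q+8\,\mathrm{val}(w)+y$ to
$$C_{q'}+8\big(4\,\mathrm{val}(w)-4^b\sigma+\sigma'\big)+(4y-\delta). \tag{4}$$
When $\sigma=w_1$, this is the next code point plus the remainder $4y-\delta$.

Choose the largest $b$ for which all points within $40\cdot4^b$ of the site centers fit in $\mathcal X$, for some $x_*$. Then $4^b\ge\varepsilon^{-1}/\log^{O(1)}(1/\varepsilon)$, which gives the stated sizes. Shift $x_*$ by at most $\varepsilon$ so that the initial code point is the center of a cell, and call this cell $s$.

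*Step 3: The data.* Let $E_F$ consist of the allowed code points and the cubes of radius $32\cdot4^b$ around the relay centers. Let $E_G$ consist of the goal code points. Define
$$l_F(z)=\max\{0,\tfrac58-\mathrm{dist}(z,E_F)\},\qquad r(z)=\max\{0,\tfrac58-\mathrm{dist}(z,E_G)\}.$$
These are valid data. If $l_F(z)>l_{F'}(z)$, then $z$ is within $5/8$ of a point of $E_F\setminus E_{F'}$. That point is the unique code point so close to $z$, and its word lies in $F'\setminus F$. This proves claim 3.

*Step 4: A winning controller wins on the grid.* The centers of successive cells satisfy
$$\|z^+-\lambda z-u\|\le(\lambda+1)\varepsilon'\le5\varepsilon'.$$
Along one chain, these errors accumulate to at most $4k\cdot5\varepsilon'=1/20$.

We maintain that, between chains, the current cell center is an allowed code point plus a remainder $y$ with $\|y\|\le11/20$. Initially $y=0$. The controller takes as its signal an integer vector $\delta$ nearest to $4y$, which lies in $\{-2,\ldots,2\}^n$. It applies the chain of the transition prescribed by its winning strategy. By (4), the next remainder has norm at most $1/2+1/20$.

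The intermediate cell centers stay in the relay cubes, and $s_\bot$ never occurs. Hence $l_F\ge5/8-11/20>2\varepsilon'$ at every visited center. The same bound holds for $r$ when a goal is reached. This proves claim 1.

*Step 5: A fixed sequence is stored in the initial state.* Let $d_1,d_2,\ldots$ defeat the controller. Put $\delta_t=d_j\mathbf e$ when $t=b+4b^2(j-1)$, and $\delta_t=0$ otherwise. Define
$$y_t=\sum_{j\ge1}4^{-j}\delta_{t+j}\in[0,\tfrac13]^n.$$
Then $4y_t=\delta_{t+1}+y_{t+1}$, and $\|y_0\|\le\frac43 4^{-b}\le\varepsilon'$ for small $\varepsilon$. The initial code point plus $y_0$ therefore lies in $[[s]]$.

Start there and apply any controls. We claim that, as long as $l_F>0$, the state at time $kt$ is $y_t$ plus the code point of the $t$th configuration of an allowed run with signals $(\delta_t)$.

Suppose that the state is $C_\omega+\zeta$ with $\|\zeta\|\le32\cdot4^b$. A control intended for a hop $\omega'\to\omega''$ sends it to within $160\cdot4^b$ of
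$$C_{\omega''}+\lambda(C_\omega-C_{\omega'}).$$
If $\omega'\ne\omega$, then (3) puts the new state at distance at least $40\cdot4^b$ from every site center, where $l_F=0$. The offset $\zeta$ has norm at most $8\cdot4^b$ at the start of a chain, and hence at most $32\cdot4^b$ at its relays. A surviving trajectory must therefore complete the chain of some transition $(q,\sigma,\delta,\sigma',q')$.

The trajectory arrives at (4), with remainder $\delta_{t+1}-\delta+y_{t+1}$ of norm less than 4. It is too far from every site other than $q'$ to be safe there. There are three cases.

- If $\sigma\ne w_1$, the integer vector in (4) lies outside $\{0,\ldots,4^b-1\}^n$. Every code point is then more than 4 away, so $l_F=0$.
- If $\sigma=w_1$ but $\delta\ne\delta_{t+1}$, the remainder has norm at least $2/3>5/8$. Again $l_F=0$.
- Otherwise the state is the next code point plus $y_{t+1}$, and $l_F>0$ only if that configuration is allowed.

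This proves the claim by induction. Before failure, $r>0$ occurs only at goal configurations. No run with these signals wins the game, so $V\le0$ at the initial state. This proves claim 2. ∎

## 7 Memory and Depth Bounds

Let $H$ be a directed acyclic graph with one sink, and let $\chi:[R]\times[R]\to\{0,1\}$. Alice holds a label $\alpha_v\in[R]$ for each vertex $v$, and Bob holds a label $\beta_v\in[R]$. A vertex is *true* if $\chi(\alpha_v,\beta_v)=1$. In the problem $\mathrm{Search}(H,\chi)$, they must exhibit a true sink or a false vertex all of whose predecessors are true. One of these always exists.

We use two published bounds. There is a constant $c$ such that, for every large $m$, each statement below holds for some $H$ with at most $m$ vertices and in-degree at most $c$.

- **(A)** With $\chi$ equality and some $R\le\log^cm$, deterministic protocols need at least $m/\log^cm$ bits. This is due to de Rezende et al. [15]. It combines their lifting theorem and their identification of Nullstellensatz degree with reversible pebbling price, applied to the graphs of [16].
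- **(B)** With a fixed $\chi$ and $R\le c$, bounded-error randomized protocols need at least $\sqrt m/c$ bits. This is due to Göös and Pitassi [17], through the critical block sensitivity of pebbling formulas.

*Proof of Theorem 1.* Take the system and cell of Lemma 2. We turn a certifier into a protocol for $\mathrm{Search}(H,\chi)$.

*Step 1: A game for the search problem.* The controller first chooses a *root position*, which names a label for the sink. Play then moves to the sink with that label. At a vertex $v$ with label $\rho$, the controller chooses a *justification*
$$\big(v,\rho,(\rho_{v'})_{v'\in\mathrm{pred}(v)}\big).$$
The opponent chooses a predecessor $v'$, and play continues there with label $\rho_{v'}$. A justification at a source leads to an absorbing goal. Replacing multiway choices by binary trees gives a game with $O(mR^{c+1})$ positions.

Alice's set $F_\alpha$ forbids the roots and justifications containing a label that disagrees with $\alpha$. The controller wins by always using $\alpha$.

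Bob's set $F_\beta$ forbids the roots with $\chi(\rho,\beta_{\rm sink})=1$. It also forbids the justifications with $\chi(\rho,\beta_v)=0$ and $\chi(\rho_{v'},\beta_{v'})=1$ for all predecessors $v'$. Until $F_\beta$ is visited, the opponent can maintain $\chi(\rho,\beta_v)=0$. At a source, the justification is then forbidden. So the controller loses, under either objective.

Every position in $F_\beta\setminus F_\alpha$ gives a solution of the search problem.

*Step 2: Two runs of the certifier.* Apply Lemmas 1 and 2 to this game. Alice and Bob each run the certifier privately on their own data. By (C2), Alice's output is positive. By (C1), Bob's is not.

It suffices to find a load instruction whose value is larger for Alice. The players have the same $r$, so such an instruction samples a point where Alice's $l$ exceeds Bob's. Claim 3 of Lemma 2 then identifies a position in $F_\beta\setminus F_\alpha$.

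*Step 3: Min–max schemes.* Call a value *split* if it is positive for Alice and nonpositive for Bob. If the result of a minimum, maximum, or positive scaling is split, so is one of its arguments. At a maximum, Alice can name that argument by choosing one that is positive for her. At a minimum, Bob can choose one that is nonpositive for him. Starting at the output, they reach a split load with at most $D$ bits.

Alternatively, note that no register is split at time 0 and some register is split at time $T$. The players can test any intermediate time with $W+1$ bits: Alice sends the signs of her registers and Bob replies. Binary search finds an instruction with no split register before it and one after it. This instruction must be a load. The deterministic communication cost is therefore at most
$$\min\{D,\ (W+1)\lceil\log_2T\rceil\}.$$

*Step 4: General monotone schemes.* Now call a value split if it is larger for Alice than for Bob. By monotonicity, a split result again has a split argument. The two procedures above use at most
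$$K=\min\{D,\ W\lceil\log_2T\rceil\}$$
comparisons between a real number held by Alice and one held by Bob.

Take $(H,\chi)$ from (B). We may assume $K\le m$. There are $2^{O(m)}$ labelings, so both numbers in a comparison belong to a commonly known set of that size. The players compare their $O(m)$-bit ranks in this set. Binary search with hashed equality tests does so with $O(\log^2m)$ bits and error at most $1/(10m)$. The resulting randomized protocol has cost $O(K\log^2m)$.

*Step 5: Sizes.* By (A) and Step 3, a min–max certifier has $\min\{D,W\log_2T\}\ge m/\log^{O(1)}m$. By (B) and Step 4, every certifier has $\min\{D,W\log_2T\}\ge\sqrt m/\log^{O(1)}m$.

After Lemma 1, the game has $m\log^{O(1)}m$ positions for avoid and $m^2\log^{O(1)}m$ positions for reach-avoid. Up to polylogarithmic factors, Lemma 2 thus permits $m=\varepsilon^{-n}$ and $m=\varepsilon^{-n/2}$, respectively. This gives the four exponents. ∎

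Adaptive refinement, such as Algorithm 2 of [1], branches on the data and falls outside Definition 1. For such algorithms the same construction gives a conditional obstruction.

**Theorem 3.** *Consider $x^+=4x+u$ on the line, with either specification. The input consists of $1/\varepsilon$ in unary, a finite rational control set, a cell $s$, and rational piecewise-affine data listed by their breakpoints. Distinguishing $\underline V(s)>\varepsilon$ from the existence of $x\in[[s]]$ with $V(x)\le0$ is P-complete under NC reductions.*

*Thus an NC algorithm satisfying (C1) and (C2) would imply $\mathrm P=\mathrm{NC}$. One with polylogarithmic working memory would put all of P in polylogarithmic space.*

*Proof.* See Appendix B. ∎

## 8 Case Studies

Two examples from [1] fall on the favorable side of these results. For two Dubins cars with the same controls, the heading difference is constant and the position difference grows at most linearly. For two double integrators, the same holds with velocity in place of heading. Both satisfy (2) with $p=1$, although their one-step Lipschitz constants exceed one. The proof of Theorem 2 is unaffected by a rectangular domain or a periodic heading. Their reach-avoid certificates therefore have polylogarithmic depth.

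These schemes use many more operations than value iteration, so we do not propose them as implementations. Conversely, the failure functions in Theorem 1 have detail at the scale of the grid, and its control set depends on $\varepsilon$. The theorem does not predict the cost of a simple obstacle. It shows that a monotone scheme can beat the stated bounds only by restricting the dynamics or the data, or by certifying less.

## 9 Conclusion

The two bounds of a sound grid abstraction differ exponentially in the memory and parallel time that monotone schemes need. Upper bounds are path problems. Lower bounds retain the difficulty of a game, even for a linear system with no disturbance and arbitrarily weak expansion. Among min–max schemes for the avoid problem, value iteration is worst-case optimal up to polylogarithmic factors in depth, and also in memory among schemes of quasi-polynomial length.

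The min–max exponent for reach-avoid remains between $n/2$ and $n$. Our loss comes from the counter that prevents stalling in Lemma 1. The exact exponents for general monotone schemes, and the avoid problem with $L_f=1$, also remain open.

## Appendix A Proof of Theorem 2

We use repeated squaring, as in [9, 22]. Consider a directed graph with $K$ nodes and loaded values $l_i,r_i$. Form the matrix with entry $l_i$ on each edge $i\to j$ and $-\infty$ elsewhere. Multiply matrices by
$$(AB)_{ij}=\max_h\min\{A_{ih},B_{hj}\}.$$
Every path with $K$ edges repeats a node. Hence the best avoid value from $i$ is the maximum of row $i$ of the $K$th power.

For reach-avoid, add a node $*$, with entries $\min\{l_i,r_i\}$ from $i$ to $*$ and $+\infty$ from $*$ to itself. Entry $(i,*)$ of the $(t+1)$th power is the best value attainable within $t$ steps. Infinite entries are known in advance and can be simplified away. If no path exists, we use the value $-1$.

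For $K$ and $t$ polynomial in $1/\varepsilon$, this takes $O(\log(1/\varepsilon))$ products, each of logarithmic depth and polynomial length. A scheme of depth $D$ can also be unfolded into a binary tree and evaluated with $D+1$ registers and at most $2^{D+1}$ instructions. Applying these constructions to the abstraction proves part 1.

For part 2, choose $h$ with $C_0(1+N)^{p+1}h=\varepsilon/4$, and round each successor to the lattice $h\mathbb Z^n$. Consider a rounded trajectory and a true one that use the same controls and start within $h$ of each other. Summing the effects of the rounding errors by (2) shows that they stay within $\varepsilon/4$ for $N$ steps.

Choose a set $Z\subset[[s]]$ of polynomial size with a point within $h$ of every point of $[[s]]$. Use the graph of rounded transitions on $Z\cup(h\mathbb Z^n\cap\mathcal X)$, with loaded values $l-\varepsilon/4$ and $r-\varepsilon/4$. Output the minimum, over starting points in $Z$, of the best reach-avoid value within $N$ steps.

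If the output is positive, every $x\in[[s]]$ can follow the controls chosen for a nearby point of $Z$. Thus $V(x)$ is at least the output, which gives (C1).

If $\underline V(s)>\varepsilon$, each point of $Z$ has a true trajectory of at most $N$ steps with $l>\varepsilon$ throughout and $r>\varepsilon$ at its end. Its rounded version has $l>0$, so it stays in $\mathcal X$. Its loaded value exceeds $\varepsilon/2$, which gives (C2).

For part 3, take $h=(1-L_f)\varepsilon/4$. The two trajectories then stay within $\varepsilon/4$ forever, and the same argument applies to the avoid value. ∎

## Appendix B Proof of Theorem 3

Value iteration solves the problem in polynomial time. For hardness, we reduce from the monotone circuit value problem [23]. Positions are gates, and play starts at the output. The controller chooses an argument of each OR gate, and the opponent chooses an argument of each AND gate. True inputs are absorbing goals, and false inputs are absorbing forbidden positions. Under either objective, the controller wins exactly when the circuit outputs true.

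Apply Lemma 1, and then Lemma 2 with $n=k=1$. Choose $\varepsilon$ polynomially small, so that a position fits in the first $\lfloor b/2\rfloor$ letters of a word, with the remaining letters zero. The assignments can now be given explicitly, without [20]. Write the successor into the unused letters one at a time, copy it to the first letters, and clear the copy. This takes at most $3b/2$ assignments.

The labels and controls are computable in time $b^{O(1)}$. Given random access to the circuit, so is the test of whether a configuration is allowed or is a goal. There are polynomially many configurations, and $b$ is logarithmic in the circuit size. The breakpoints of $l$ and $r$ can therefore be listed in NC. Claims 1 and 2 of Lemma 2 show that the reduction is correct. NC reductions are also computable in polylogarithmic space, which gives the last assertion. ∎
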